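# One State Vector Suffices: A Short Proof of the Counting Separation for Finite Precision RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

At finite precision, and with one step per input symbol, the LSTM and the ReLU-RNN can simulate simplified counter machines, while the tanh-RNN and the GRU recognize only regular languages. We give a short, self-contained proof of this theorem of Weiss, Goldberg and Yahav. The LSTM and the ReLU-RNN maintain the same integer vector, and neither needs a circuit for testing a counter. The proof works for every number of fractional bits. An appendix shows that the optional reset instruction, which is free for the LSTM, cannot be implemented by a ReLU-RNN that computes exactly on the precision grid.

## 1 Introduction

With unlimited time and precision, recurrent networks simulate Turing machines (Siegelmann and Sontag, 1992). Weiss, Goldberg and Yahav (2018), henceforth WGY, showed that the choice of architecture matters once both are limited. They compared the tanh Elman network (SRNN), its ReLU variant (IRNN), the GRU and the LSTM with simplified $k$-counter machines (SKCMs). We prove their result in the following form. The definitions are in Sections 2 and 3.

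**Theorem.** *Fix any number $p\ge0$ of fractional bits.*

*(a) Every SKCM, with or without resets, is simulated by a one-layer LSTM.*

*(b) Every SKCM, with the operations increment, decrement and compare-to-zero, is simulated by a one-layer IRNN.*

*(c) The SRNN and the GRU recognize only regular languages.*

*Hence the LSTM and the IRNN are each strictly stronger than both the SRNN and the GRU.*

WGY argue architecture by architecture. They use different counter representations for the LSTM and the IRNN, cite Siegelmann (1996) for finite automata and Chen et al. (2017) for concrete IRNNs, and discuss multi-dimensional counters separately. They leave implicit how a single layer turns the outcomes of several zero tests into the next state. Merrill (2019) analyzes saturated networks and refers to WGY for the simulation. Merrill et al. (2026) relate counter machines to log-precision RNNs, in a framework that allows several layers inside the recurrence.

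Our simplification is that **the network never has to certify that a counter is nonzero**. Any function of the zero tests is a linear combination of conditions of the form "all counters in $S$ are zero". If counters are stored as positive and negative parts, such a condition says that a sum of nonnegative coordinates vanishes, and one unit can check that. The same vector then serves both architectures, and no simulation theorem has to be imported.

The ingredients have precedents. Indexing units by a state and a symbol goes back to Minsky (1967), and Korsky and Berwick (2019) give a ReLU version. The expansion into conjunctions is the positive normal form of Minsky and Papert (1969). Merrill et al. (2020, Theorems 2 and 13) keep rectified counts in LSTM cells for particular examples. Part (c) is the usual finiteness argument, versions of which appear in WGY, Merrill (2019), and Korsky and Berwick (2019). Our contribution is the combination of these ideas into one complete simulation.

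Part (b) needs one comment. The SKCM in WGY's main text, and their IRNN argument, use exactly the three operations listed there. Their appendix definition also allows a reset to zero. For the IRNN we implement resets up to any prescribed input length, and Appendix A proves that this restriction is necessary for networks that compute exactly.

## 2 The RNN Models

An RNN reads $x_1,\dots,x_t$, one symbol per step, and a classifier accepts or rejects its final state $h_t$. Our constructions use one-hot inputs, so any function of the current symbol can be added to a pre-activation. We write $[P]\in\{0,1\}$ for the truth value of $P$, and $a^+=\max(a,0)$, $a^-=\max(-a,0)$. Below, each $\ell$ is a separate affine map.

**SRNN and IRNN** (Elman, 1990; Le et al., 2015). The updates are, respectively,
$$h_t=\tanh \ell(x_t,h_{t-1}),\qquad h_t=\ell(x_t,h_{t-1})^+ .$$

**GRU** (Cho et al., 2014). The gates $z_t,r_t$ have the form $\sigma(\ell(x_t,h_{t-1}))$, where $\sigma$ is the sigmoid, and
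$$h_t=z_t\circ h_{t-1}+(1-z_t)\circ\tanh\ell(x_t,r_t\circ h_{t-1}).$$

**LSTM** (Hochreiter and Schmidhuber, 1997). The gates $f_t,i_t,o_t$ have the same form, the candidate is $\tilde c_t=\tanh\ell(x_t,h_{t-1})$, and
$$c_t=f_t\circ c_{t-1}+i_t\circ\tilde c_t,\qquad h_t=o_t\circ g(c_t).$$
Here $g$ is $\tanh$ or the identity. Part (a) holds for both.

**Finite precision.** Expressivity depends on the arithmetic (Nowak et al., 2026), which WGY leave informal. We use fixed point. The initial state lies on the grid $G=2^{-p}\mathbb Z$, and every activation output and every new state coordinate is rounded to a nearest point of $G$.

The integer part is not bounded. Unbounded counting requires this, since with a fixed total number of bits every architecture is a finite automaton. Our networks store numbers of size at most $t$ after $t$ steps, so they use $O(\log t)$ bits.

**Saturation.** Let $K=p+1$. Both $1-\sigma(K)$ and $1-\tanh K$ are less than $e^{-K}<2^{-p-1}$. After rounding, therefore,
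$$\sigma(Ka)=[a>0]\ \text{ if } |a|\ge1,\qquad \tanh(Ku)=u\ \text{ if } u\in\{-1,0,1\}. \tag{1}$$

## 3 Power of Counting

An **SKCM** is a restricted real-time counter machine (Fischer et al., 1968). It has a finite alphabet $\Sigma$, a finite state set $Q$, and counters $n=(n_1,\dots,n_k)\in\mathbb Z^k$. It starts in $(q_0,0)$ and observes its counters only through $Z(n)=\{j:n_j=0\}$. On reading $x$ it moves from $(q,n)$ to
$$q'=\delta(q,x,Z(n)),\qquad n_j'=\rho_j(x)\,n_j+u_j(x).$$
For an increment, a decrement or no change, $\rho_j(x)=1$ and $u_j(x)\in\{1,-1,0\}$. For a *reset*, $\rho_j(x)=u_j(x)=0$. The machine accepts if its final pair $(q,Z(n))$ lies in a given set $F$.

With $k=0$ these machines recognize the regular languages. With one counter and no resets they recognize the non-regular language $a^mb^m$: the control checks the form $a^*b^*$, and the counter holds $\#a-\#b$. A second counter holding $\#b-\#c$ gives $a^mb^mc^m$ in the same way.

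**Monomials.** For $s\in Q$ and $S\subseteq\{1,\dots,k\}$, put
$$\mu_{s,S}(q,n)=[q=s]\prod_{j\in S}[n_j=0].$$
*Every $\{0,1\}$-valued function of $(q,Z(n))$ is an integer linear combination of these monomials.* Indeed, the indicator of a single pair is $[q=s]$ times a product of factors $[n_j=0]$ and $1-[n_j=0]$. Multiply out, and sum over the pairs on which the function is 1.

## 4 RNNs as SKCMs

Fix an SKCM, and let $(q_t,n_t)$ be its configuration after $t$ symbols. Define a vector $v_t$ of nonnegative integers with two kinds of coordinates:

- the parts $n_j^+$ and $n_j^-$ of each counter at time $t$;
- for each monomial and each $\alpha\in\Sigma$, the bit $y_{s,S,\alpha}=\mu_{s,S}(q_{t-1},n_{t-1})\,[x_t=\alpha]$.

At $t=0$ all bits are 0, so $v_0=0$. The dimension is $2k+2^k|Q||\Sigma|$.

An LSTM may see this vector only through a tanh, so we allow a distortion. Let $\varphi:\mathbb N\to\mathbb R$, applied coordinatewise, satisfy
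$$\varphi(0)=0,\qquad \varphi(1)=1,\qquad \varphi(m)\ge1\ \text{ for } m\ge1. \tag{2}$$

**Lemma.** *For each $(s,S)$ there is an affine function $A_{s,S}$ of $\varphi(v_t)$, with integer coefficients, which for all inputs and all $t\ge0$ equals $1$ if $\mu_{s,S}(q_t,n_t)=1$ and is at most $0$ otherwise.*

*Proof.* Let $s\ne q_0$. For each $\alpha$, expand $[\delta(q,\alpha,Z(n))=s]$ into monomials and evaluate at $(q_{t-1},n_{t-1})$. Multiplying by $[x_t=\alpha]$ and summing over $\alpha$ writes $[q_t=s]$ as a fixed linear combination of the bits of $v_t$. The formula also holds at $t=0$, where both sides vanish. The remaining indicator $[q_t=q_0]$ is 1 minus the others. Since $\varphi$ fixes bits, we may take
$$A_{s,S}=[q_t=s]-\sum_{j\in S}\bigl(\varphi(n_j^+)+\varphi(n_j^-)\bigr).$$
By (2), the sum is 0 if all counters in $S$ vanish, and is at least 1 otherwise. ∎

Thus $A_{s,S}^+=\mu_{s,S}(q_t,n_t)$. Expanding the indicator of $F$ into monomials now gives a classifier with one hidden ReLU layer, which decides acceptance from $\varphi(v_t)$.

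It remains to keep $h_t$ equal to a fixed positive multiple of $\varphi(v_t)$. Both networks start at zero, so we need only check one step. Below, $x$ is the symbol being read, and primes denote values after the step.

**LSTM.** Let $\hat g$ be $g$ followed by rounding, and put $\gamma=\hat g(1)$ and $\varphi=\hat g/\gamma$. We have $\gamma>0$, since $\tanh 1>1/2$. Also $\hat g$ is nondecreasing and $\hat g(0)=0$, so (2) holds.

We maintain $c_t=v_t$ with all output gates equal to 1, so that $h_t=\gamma\varphi(v_t)$. Then $A_{s,S}$ and
$$D_j=2\varphi(n_j^+)-2\varphi(n_j^-)+u_j(x)$$
are affine in the previous state and the input. Using (1), set the gates as follows.

| cell | forget gate | input gate | candidate |
|---|---|---|---|
| $y_{s,S,\alpha}$ | $0$ | $[2A_{s,S}-1>0]$ | $[x=\alpha]$ |
| $n_j^\pm$ | $\rho_j(x)$ | $[\pm D_j>0]$ | $\pm u_j(x)$ |

The first row is correct by the Lemma, which also gives $|2A_{s,S}-1|\ge1$.

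For the second row, omit $j$ and $x$. If $u=0$, the candidate is 0 and the input gate is irrelevant, so the cell is kept or cleared as $\rho$ prescribes. If $u=\pm1$, then $\rho=1$, and (2) shows that $D$ has the sign of $2n+u$ and that $|D|\ge1$. When $2n+u>0$, both $n$ and $n+u$ are nonnegative, so $n^+$ changes by $u$ and $n^-$ stays 0. When $2n+u<0$, both are nonpositive, so $n^-$ changes by $-u$ and $n^+$ stays 0. This is exactly what the row does, which proves (a).

The weights are rational. Scaling the gate arguments and the classifier by a positive integer makes them integers without changing any decision.

**IRNN.** Let $\varphi$ be the identity and maintain $h_t=v_t$. The required updates are already ReLU units:
$$y'_{s,S,\alpha}=\bigl(A_{s,S}-[x\ne\alpha]\bigr)^+,\qquad (n_j')^\pm=\bigl(\pm(n_j^+-n_j^-+u_j(x))\bigr)^+ .$$
All weights and values are integers, so no rounding occurs. This proves (b).

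To include resets on inputs of length at most $N$, subtract $N(1-\rho_j(x))$ inside the two counter units. Since $|n_j|\le N$, a reset then clears both.

**SRNN and GRU.** Choose an integer $B\ge1$ that bounds the coordinates of $h_0$ in absolute value. A new SRNN coordinate is a tanh value. A new GRU coordinate is a convex combination of a tanh value and the old coordinate. Neither these operations nor rounding can leave $[-B,B]$.

A network of dimension $d$ therefore stays in the finite set $(G\cap[-B,B])^d$. It is a finite automaton, whatever its weights and classifier. This proves (c), and it excludes unbounded counting in any encoding over any number of dimensions.

**Summary.** By (c), every SRNN or GRU language is regular. By (a) and (b), the LSTM and the IRNN recognize every regular language and also $a^mb^m$. Both inclusions are strict, and the theorem is proved. ∎

## 5 Conclusions

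The separation rests on two facts. A bounded state on a grid takes finitely many values. An unbounded state can hold the rectified parts of the counters, from which one layer reads every monomial needed by the finite control. The LSTM and the IRNN differ only in how they write this common vector, and the appendix shows that the difference matters for resets.

## Appendix A: Impossibility of Exact Resets in the IRNN

This appendix is not used in the proof of the theorem. It shows that the length bound $N$ in Section 4 cannot be removed. Fischer et al. (1968) observed the analogous fact that resets strengthen real-time counter machines.

Consider the one-state, one-counter SKCM in which $a$ increments, $b$ decrements, $\diamond$ does nothing and $\#$ resets. Let $L$ be the set of words after which the counter is zero. By part (a), an LSTM recognizes $L$.

Call an IRNN *exact* if its parameters are rational, its classifier is a thresholded ReLU network with rational parameters, and all its reachable states lie in $G^d$ without rounding. The networks of Section 4 are exact, as is every IRNN recognizer with integer parameters and integer initial state.

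**Proposition.** *No exact IRNN recognizes $L$.*

We make no claim about IRNNs that use rounding errors to compute.

*Proof.* Suppose an exact IRNN recognizes $L$. Write $h\cdot w$ for the state reached from $h\in\mathbb R^d$ on the word $w$, without rounding. We use two facts.

(i) For each $T$ there is $C_T$ such that $\|h\cdot w-h\cdot w'\|\le C_T$ for all $h$ and all $w,w'$ of length $T$. This follows by induction, because ReLU is 1-Lipschitz and the input enters additively.

(ii) For each $w$, the set of $h$ for which $h\cdot w$ is accepted is a Boolean combination of finitely many rational half-spaces. This holds because it is defined by thresholding a finite composition of rational affine maps and ReLUs.

We prove the following claim for every $r\ge0$. It is absurd for $r=d+1$.

> There are a length $T$ and a finite family $\mathcal P$ of nonempty affine subspaces of codimension $r$ such that, from every reachable state, some word of length $T$ leads into a member of $\mathcal P$.

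For $r=0$, take $T=0$ and $\mathcal P=\{\mathbb R^d\}$. Now assume the claim for $r$. Let $m$ be $|\mathcal P|$ times the number of vectors in $G^d$ of norm at most $C_T$, and let $T'=1+m+T$.

Take a reachable state $h$. For $0\le i\le m$, put $w_i=\#\,a^i\diamond^{m-i}$. The claim gives a word $w_i'$ of length $T$ and $P_i\in\mathcal P$ with
$$\xi_i:=h\cdot w_iw_i'\in P_i .$$
Compare this state with $\eta_i:=h\cdot w_i\diamond^T$, at which the counter equals $i$. By (i), $\|\xi_i-\eta_i\|\le C_T$. By the choice of $m$, there are $i\ne j$ with $P_i=P_j$ and $\xi_i-\eta_i=\xi_j-\eta_j$. Hence
$$\xi_i-\xi_j=\eta_i-\eta_j. \tag{3}$$

The suffix $b^i$ is accepted from $\eta_i$ and rejected from $\eta_j$. So one of the finitely many half-spaces that (ii) provides for $b^0,\dots,b^m$ contains exactly one of these two states. Write its boundary as $\{\lambda=0\}$, with $\lambda$ a rational affine function. Then
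$$\lambda(\eta_i)\ne\lambda(\eta_j),\qquad |\lambda(\eta_i)|\le|\lambda(\eta_i)-\lambda(\eta_j)|.$$

By (i), $\|\eta_i-\eta_j\|\le C_{T'}$ and $\|\xi_i-\eta_i\|\le C_T$. Thus $|\lambda(\xi_i)|$ is bounded independently of $h$. Since $\lambda$ is rational and $\xi_i\in G^d$, the value $\lambda(\xi_i)$ lies in a finite set independent of $h$.

By (3), $\lambda(\xi_i)\ne\lambda(\xi_j)$, so $\lambda$ is not constant on $P_i$. Therefore $P_i\cap\{\lambda=\lambda(\xi_i)\}$ has codimension $r+1$ and belongs to a finite family independent of $h$. It contains $\xi_i$, which is reached from $h$ by a word of length $T'$. This proves the claim for $r+1$. ∎
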